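# Online Stabilization of Linear Systems with Unknown Recurring Modes: Dimension-Free Dwell Times and Their Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online stabilization of a linear system with $n$ states that switches or drifts among $k$ unknown modes under adversarial disturbances. The controller knows $k$ and a convex set of uniformly stabilizable models containing the plant. It has no offline data and never observes the mode. For every fixed integer $q\ge1$, we give a deterministic polynomial-time controller whose state bound grows by a factor $\exp(O(k^{1/q}))$ per switch, on top of an overshoot $\exp(\tilde O(k^2n^q))$. An average dwell time of order $k^{1/q}$ therefore suffices in every dimension. With unlimited computation, the two exponents improve to $\log k$ and $kn$. We prove that the latter orders are worst-case optimal for controllers that tolerate a small relative model error. For such controllers, the polynomial-time trade-off is also sharp, assuming the hardness of refuting random constraint satisfaction problems: for non-integer $\gamma>1$, the best per-switch exponent compatible with overshoot $\exp(O(n^\gamma))$ has order $k^{1/\lfloor\gamma\rfloor}$.

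## I. Introduction

Many time-varying plants return to operating conditions they have visited before. A power network, for instance, may change topology indefinitely while using only a few topologies. A controller that learns online should find a familiar mode easier to handle than a new one. We ask how much easier it can be for the system

$$x_{t+1}=A_tx_t+B_tu_t+d_t+w_t. \tag{1}$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the matrix $\theta_t=[A_t\ B_t]$ is unknown, $d_t$ is a small relative model error, and $w_t$ is an arbitrary disturbance.

For **general time variation**, Yu, Gupta and Wierman [1] select models by convex body chasing and bound the state in terms of the variation of $\theta_t$. The exponent in their bound is proportional to $n(n+m)$ times that variation, so the switching rate it certifies vanishes as the plant grows. A better general-purpose chasing algorithm cannot remove this factor, because the optimal competitive ratio is linear in the dimension [2]. Gradient estimators give other variation-based guarantees [3], [4], which also make no use of recurrence.

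For **switched systems**, existing methods rely on dwell times long enough to collect exciting data again [5], on offline data from each mode [6], or on a given list of candidates [7]. Without these resources, a visit much shorter than $n$ steps cannot identify a mode. Information must be pooled over many visits, and the controller is not told which visits belong together.

We show that this pooling is possible and determine its cost. Our bounds have the form of the one in [1]: a stable response, multiplied by an overshoot $e^M$ and by $e^{\beta\cdot\text{variation}}$. They give stability for average dwell times of order $\beta$. For a known convex set of uniformly stabilizable models and a known number $k$ of modes, the results are as follows.

| Computation | $M$ | $\beta$ | Result |
|---|---|---|---|
| polynomial, for fixed $q$ | $\tilde O(k^2n^q)$ | $O(k^{1/q})$ | Theorem 1(a) |
| unrestricted | $O(kn)$ | $O(\log k)$ | Theorem 1(b); optimal for large $n$ by Theorem 2 |
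| polynomial | $O(n^\gamma)$ with $\gamma<q+1$ | must be $\Omega(k^{1/q})$ | Theorem 3, conditional |

The lower bounds hold on an explicit family of polytopes and use the model error $d_t$. Theorem 3 also assumes Hypothesis 1 below. To our knowledge, Theorem 1 gives the first dimension-free dwell time for unknown, unobserved modes, and Theorem 3 gives the first evidence that computation limits the switching rate an adaptive controller can tolerate.

The closest earlier work concerns online prediction with long-term memory [8]. For linear predictors, Herbster, Pasteris and Tse [9] obtain a cost per switch that is linear in the number of modes in polynomial time, and logarithmic in exponential time. These are the analogues of our case $q=1$ and of Theorem 1(b). Our main technical contributions are the learners for $q\ge2$ and the matching hardness result in closed loop.

The learners combine polynomial potentials [10], matrix exponential updates [11], [12], and a second-order correction [13]. The use of random constraint satisfaction to prove learning trade-offs follows [14]. Overshoot exponential in $n$ was already known to be necessary for a single mode [15].

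**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Also $[k]=\{1,\dots,k\}$, $z_t=(x_t,u_t)$, and

$$\Delta_{[s,t]}=\sum_{j=s+1}^t\|\theta_j-\theta_{j-1}\|.$$

## II. Preliminaries

### A. Stability and model assumptions

For a stabilizable $\theta=[A\ B]$, let $K=K(\theta)$ and $P=P(\theta)$ be the LQR gain and cost matrix for identity weights. They satisfy

$$P=I+K^\top K+(A+BK)^\top P(A+BK). \tag{2}$$

**Assumption 1.** All $\theta_t$ lie in a known compact convex set $\Theta$. There are known $\kappa,p\ge1$ such that every $\theta\in\Theta$ is stabilizable, with $\|\theta\|\le\kappa$ and $\|P(\theta)\|\le p$.

This is a quantitative form of the model assumption in [1]. We fix

$$\epsilon=\frac1{32p^{3/2}},\qquad \rho=1-\frac1{4p},\qquad \alpha=\frac{\epsilon}{4\kappa}.$$

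The letter $C$ denotes constants depending only on $\kappa$ and $p$. "Dimension-free" means that $n$ and $m$ do not enter once these two numbers are fixed.

**Assumption 2.** The model error satisfies $\|d_t\|\le\epsilon\|z_t\|$. No bound on $w_t$ is known.

**Assumption 3.** For a known $k\ge2$, there are unknown modes $\theta^1,\dots,\theta^k\in\Theta$ such that every $\theta_t$ is within operator-norm distance $\epsilon$ of their convex hull.

Assumption 3 covers switched systems, and polytopic systems with unknown vertices and unmeasured scheduling. It also covers motion in any unknown subset of $\Theta$ that has an $\epsilon$-net of size $k$.

**Definition 1.** Set $w_{-1}=x_0$. A controller *has exponents* $(M,\beta)$ if, under Assumptions 1–3,

$$\|x_t\|\le e^M\max_{0\le s\le t}\ \rho^{t-s}e^{\beta\Delta_{[s,t]}}\|w_{s-1}\|\qquad\text{for all }t\ge0. \tag{3}$$

For a randomized controller, we require (3) with probability at least $2/3$, for each parameter sequence and each causal rule generating $d_t$ and $w_t$.

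### B. Online learning with recurring comparators

In round $i$, a learner proposes $\vartheta_i\in\mathbb R^{n\times(n+m)}$. It then receives a matrix $g_i$ with $\|g_i\|_*\le1$, called a *cut*. We divide $T$ rounds into consecutive *windows* of length $L$, and write $G_I=\sum_{i\in I}g_i$ for a window $I$.

**Definition 2.** A deterministic learner is a *$(T,L)$-learner* if $L$ divides $T$ and

$$\sum_{I}\max_{j\in[k]}\langle G_I,\phi^j\rangle-\sum_{i=1}^T\langle g_i,\vartheta_i\rangle\le4\alpha T \tag{4}$$

for all cuts and all matrices $\phi^1,\dots,\phi^k$ of operator norm at most one.

### C. Random constraint satisfaction

Fix $\mathcal C\subseteq\{\pm1\}^\tau$. A *constraint* on $v$ variables consists of distinct indices $j_1,\dots,j_\tau\in[v]$ and signs $\sigma_1,\dots,\sigma_\tau$. An assignment $\chi\in\{\pm1\}^v$ satisfies it if $(\sigma_l\chi_{j_l})_{l\in[\tau]}\in\mathcal C$. A *random instance* consists of independent uniform constraints.

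A distribution on $\{\pm1\}^\tau$ is *$\ell$-wise uniform* if every marginal on $\ell$ coordinates is uniform.

**Hypothesis 1.** Let $\mathcal C$ support an $\ell$-wise uniform distribution, where $3\le\ell\le\tau$. Fix $\delta>0$ and $1<\gamma'<(\ell+1)/2$. On instances with $2\lceil v^{\gamma'}\rceil$ constraints, no randomized polynomial-time algorithm does both of the following for all large $v$:

1. It accepts, with probability at least $2/3$, every instance in which some assignment satisfies at least a $1-\delta$ fraction of the constraints.
2. It rejects a random instance with probability at least $2/3$.

This unproved statement is the polynomial-density form of the hypotheses of Feige [16] and of Barak, Kindler and Steurer [17]. The corresponding lower bound is a theorem for the sum-of-squares hierarchy [18], and its exponent matches the known refutation algorithms [19]. We use the hypothesis only in Theorem 3 and Corollary 3.

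## III. Main Results

Algorithm 1 applies certainty-equivalent control and keeps its model until it makes a large prediction error, which we call a *mistake*. Each mistake gives the learner one cut. The treatment of proposals outside $\Theta$ follows the reduction in [20].

> **Algorithm 1: Stabilization from a $(T,L)$-learner.** At each time $t$:
>
> 1. Let $\tilde\theta_t=\kappa\vartheta$, where $\vartheta$ is the learner's current proposal.
> 2. Using a fixed rule for ties, find $\hat\theta_t\in\arg\min_{\theta\in\Theta}\|\theta-\tilde\theta_t\|$ and a matrix $\nu_t$ with $\|\nu_t\|_*\le1$ such that $\langle\nu_t,\theta-\tilde\theta_t\rangle\ge\|\hat\theta_t-\tilde\theta_t\|$ for all $\theta\in\Theta$.
> 3. Apply $u_t=K(\hat\theta_t)x_t$ and observe $r_t=x_{t+1}-\hat\theta_tz_t$.
> 4. If $z_t\ne0$ and $\|r_t\|>8\epsilon\|z_t\|$, declare a mistake and send the learner
> $$g=\frac12\left(\nu_t+\frac{r_tz_t^\top}{\|r_t\|\,\|z_t\|}\right).$$
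> 5. Restart the learner whenever it has received $T$ cuts.

The matrix $\nu_t$ exists by the minimax theorem, applied to $\min_{\theta\in\Theta}\max_{\|\nu\|_*\le1}\langle\nu,\theta-\tilde\theta_t\rangle$.

Our efficient learner works in $\mathcal H^{\otimes q}$, where $\mathcal H=\mathbb R\oplus\mathbb R^{n\times(n+m)}$ has dimension $D=1+n(n+m)$. Let $e_0$ be the unit vector of the first summand. In Algorithm 2 and its analysis, cuts and models are treated as vectors in $\mathcal H$. Set

$$L=\left\lceil\frac{10qk^{1/q}}{\alpha^2}\right\rceil,\qquad R=2qk\left(\frac2{\alpha^2}\right)^q,\qquad \eta=\frac\alpha R,\qquad U=Rn^q.$$

Let $T$ be the least multiple of $L$ that is at least $U\log(UD^q)/(\alpha\eta)$.

> **Algorithm 2: Tensor learner of order $q$.** Start with the zero operator $Y$ on $\mathcal H^{\otimes q}$. In round $i$:
>
> 1. Let $l\in\{0,\dots,L-1\}$ be the number of earlier cuts in the current window, and let $G$ be their sum. Put $\lambda_l=5q(2L-l)$ and define the linear map
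> $$Z_i(g)=\frac{gG^\top+Gg^\top}{2L}\otimes\left(\frac{GG^\top+\lambda_le_0e_0^\top}{L^2}\right)^{\otimes(q-1)}.$$
> 2. Put $X_i=D^{-q}\exp(Y)$. Propose the matrix $\vartheta_i$ determined by $\langle g,\vartheta_i\rangle=\langle X_i,Z_i(g)\rangle$ for all $g\in\mathbb R^{n\times(n+m)}$.
> 3. On receiving $g_i$, add $\eta Z_i(g_i)-\eta^2Z_i(g_i)^2$ to $Y$.

Algorithm 2 never assigns data to modes. It learns a rule that maps the recent cuts to a model.

### A. Stability analysis

Call time $t$ *quiet* if $\|w_t\|\le\epsilon\|z_t\|$. The first lemma takes the place of the partial-path competitive ratio in [1].

**Lemma 1 (Partial-path mistake bound).** Under Assumptions 1–3, suppose that the times $s,\dots,t-1$ are quiet. Then Algorithm 1 makes at most $2T+L\Delta_{[s,t]}/\epsilon$ mistakes at these times.

*Proof.* See Appendix A. ∎

**Lemma 2 (Learners with short windows).**

(a) Algorithm 2 is a $(T,L)$-learner, with $L\le Cqk^{1/q}$ and $T\le C^qk^2n^q\log(k(n+m))$.

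(b) There is a $(T,L)$-learner with $L\le C\log k$ and $T\le Ckn$.

*Proof.* See Appendix B. ∎

**Theorem 1 (Dimension-free cost of variation).** Let Assumptions 1–3 hold.

(a) For every integer $q\ge1$, Algorithm 1 with Algorithm 2 has exponents

$$M\le C^qk^2n^q\log(k(n+m)),\qquad \beta\le Cqk^{1/q}.$$

(b) With the exponential-time learner of Lemma 2(b), it has exponents $M\le Ckn$ and $\beta\le C\log k$.

*Proof sketch.* A learner that knew the modes could treat them as $k$ experts. Using a potential of degree $2q$, it would compete with the best of them on every window of length $Cqk^{1/q}$. Its proposals are linear in the single operator

$$\sum_{j=1}^k\Psi_j\Psi_j^\top,\qquad \Psi_j=(e_0+\theta^j/\kappa)^{\otimes q}.$$

Competing with this informed learner is therefore an online linear problem over positive semidefinite matrices. The operator has trace at most $k(2n)^q$, and matrix exponential updates learn it in a number of rounds nearly linear in $n^q$. Lemma 1 then bounds the mistakes. At quiet times, each mistake increases a Lyapunov function by at most a constant factor, and every other step contracts it. Appendix C gives the full proof. ∎

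Taking $q=\lceil\log k\rceil$ in part (a) also gives $\beta\le C\log k$, with a larger overshoot. The next two corollaries apply to either controller in Theorem 1.

**Corollary 1 (Persistent switching or drift).** If $\Delta_{[s,t]}\le\Delta_0+(t-s)/(8p\beta)$ for all $s\le t$, then

$$\|x_t\|\le e^{M+\beta\Delta_0}\max_{0\le s\le t}e^{-(t-s)/(8p)}\|w_{s-1}\|.$$

In particular, switching with average dwell time at least $16p\kappa\beta$ gives exponential input-to-state stability.

*Proof.* Use $\rho\le e^{-1/(4p)}$ in (3). Each switch contributes at most $2\kappa$ to the variation. ∎

**Corollary 2 (Infinitely many random jumps).** Suppose that the plant switches among its modes, with conditional probability at most $\pi=1/(32p\kappa\beta)$ at each step. If $w_t=0$ for $t\ge0$, then $x_t\to0$ exponentially, almost surely. If the disturbances are uniformly bounded, then $\sup_t\mathbb E\|x_t\|^{1/(2\kappa\beta)}<\infty$.

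*Proof.* By the martingale strong law, the long-run switching frequency is at most $\pi$. With (3), this gives the first claim. For the second,

$$\mathbb E\big(\rho^{t-s}e^{\beta\Delta_{[s,t]}}\big)^{1/(2\kappa\beta)}\le e^{-4\pi(t-s)}(1+2\pi)^{t-s}\le e^{-2\pi(t-s)}.$$

Bound the maximum in (3) by a sum after raising it to this power. ∎

### B. Efficient implementation

A mistake requires one matrix exponential of order $D^q$, one convex program over $\Theta$, and one Riccati equation. Neither the sizes of these problems nor the memory grows with $t$.

For the lower bound we need a bit model. A controller is *polynomial-time* if a possibly randomized Turing machine, with access to the magnitudes and binary digits of the observed states, writes $u_t$ in time polynomial in $n+m$, $t$, and $\max_{s\le t,\,x_s\ne0}|\log\|x_s\||$. Here $k,q,\kappa,p$ are fixed.

When $\Theta$ is a rational polytope with a description of polynomial size, the controller of Theorem 1(a) has such an implementation, because finite accuracy suffices:

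- Lemma 2 holds for arbitrary cuts, so the cuts may be rounded within the nuclear-norm ball.
- After replacing $\alpha$ by a slightly smaller rational number, $Y$ can be stored exactly. Since $\|Y\|\le T$, the proposal can be approximated in time polynomial in $T$ and $D^q$.
- It is enough to obtain (5) below with $5\epsilon/2$ in place of $3\epsilon$. This only doubles $\beta$.
- The inequalities (10) and (11) have constant slack, which absorbs small relative errors in the input and in the mistake test.

## IV. Lower Bounds

Both lower bounds use one family of plants. Let $n=2N$ and $m=N$, and write $x=(\xi,y)$ with $\xi,y\in\mathbb R^N$. With $\Lambda=2^{49}$, define

$$\theta(h)=\left[\begin{array}{cc|c}0&0&0\\ \Lambda\operatorname{diag}(h)&0&\Lambda I\end{array}\right],\qquad \Theta_N=\{\theta(h):h\in[-1,1]^N\}.$$

The input $u=-\operatorname{diag}(h)\xi$ brings the state to zero in one step, at LQR cost at most $2\|x\|^2$. Hence Assumption 1 holds for every $N$ with $p=2$ and $\kappa=2\Lambda$. Any two models in $\Theta_N$ are at distance at most $\kappa$. We have not optimized $\Lambda$.

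### A. Arbitrary controllers

**Theorem 2 (Information limit).** Let $N\ge8$ be even, and let $\tau=\min\{N,\lfloor\log_2k\rfloor\}$. Consider any controller for $\Theta_N$, possibly randomized.

(a) Even if the modes are known, there are a switching signal with dwell time $\tau$ and a model error satisfying Assumption 2 for which the state is almost surely unbounded, with zero disturbance. Any exponents of the controller satisfy $\beta\ge\tau/\kappa$.

(b) If the modes are unknown, any exponents also satisfy $M\ge k(N-\kappa\beta)$.

*Proof.* See Appendix D. ∎

Thus both orders in Theorem 1(b) are optimal once $N$ is a large multiple of $\log k$. Taking $k=2^N$ shows that, without recurrence, $\beta$ must grow linearly with the dimension.

### B. Polynomial-time controllers

**Theorem 3 (Computational limit).** Assume Hypothesis 1. Fix an integer $q\ge1$, a number $\gamma<q+1$, and $k\ge4(4q+4)^q$. No polynomial-time controller has, on $\Theta_N$ for all large $N$, exponents

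$$M=O(N^\gamma),\qquad \beta\le\frac{k^{1/q}}{64\kappa}.$$

*Proof.* See Appendix E. ∎

**Corollary 3 (Sharp trade-off).** Let $\gamma>1$ be a non-integer, and let $q=\lfloor\gamma\rfloor$. For fixed $k$, let $\beta^\star(\gamma,k)$ be the infimum of the $\beta$ for which a polynomial-time controller has exponents $(O(N^\gamma),\beta)$ on all the sets $\Theta_N$. Under Hypothesis 1,

$$\frac{k^{1/q}}{64q\kappa}\le\beta^\star(\gamma,k)\le Cqk^{1/q}\qquad\text{for every }k\ge2.$$

Without the restriction on running time, the infimum has order $\log k$.

*Proof.* The upper bound follows from Theorem 1(a), since $N^q\log N=O(N^\gamma)$. For $k\ge4(4q+4)^q$, the lower bound follows from Theorem 3. For smaller $k$ we have $k^{1/q}\le32q$, and Theorem 2 gives $\beta\ge1/\kappa$. The last claim combines Theorems 1(b) and 2. ∎

## V. Concluding Remarks

Over a convex set of uniformly stabilizable models, recurrence removes the dimension from the dwell time, even when the modes are unknown and unobserved. Under Hypothesis 1, efficient robust controllers face a stepwise trade-off: the order of the cost per switch improves only when the overshoot exponent passes another integer power of $n$.

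Several questions remain. Our lower bounds use the model error, so better rates may be possible when $d_t=0$ and the modes repeat exactly. Our controllers restart their learner, so large transients may recur within the bound (3), and it would be useful to pay for each mode only once. Extending the results to nonconvex model sets is also open.

## Appendix

### A. Proof of Lemma 1

Consider a mistake at a quiet time $j$. The matrix $E=r_jz_j^\top/(\|r_j\|\|z_j\|)$ has nuclear norm one. Since $(\theta_j-\hat\theta_j)z_j=r_j-d_j-w_j$,

$$\langle E,\theta_j-\hat\theta_j\rangle\ge\frac{\|r_j\|-\|d_j\|-\|w_j\|}{\|z_j\|}\ge6\epsilon.$$

Hence $\langle E,\theta_j-\tilde\theta_j\rangle\ge6\epsilon-\|\hat\theta_j-\tilde\theta_j\|$. Averaging this with the inequality that defines $\nu_j$ gives

$$\langle g,\theta_j-\tilde\theta_j\rangle\ge3\epsilon. \tag{5}$$

Call the $T$ mistakes between consecutive restarts an *epoch*. Consider an epoch whose mistakes occur at times $t_1<\dots<t_T$, all in $[s,t-1]$.

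For a window $I$ of this epoch, let $\Delta_I$ be the variation between its first and last mistakes. The true model at its first mistake is within $\epsilon$ of some point $\bar\theta$ in the convex hull of the modes. Therefore $\|\theta_{t_i}-\bar\theta\|\le\epsilon+\Delta_I$ for all $i\in I$, and

$$\sum_{i\in I}\langle g_i,\theta_{t_i}\rangle\le\max_{j\in[k]}\langle G_I,\theta^j\rangle+L(\epsilon+\Delta_I).$$

Sum over the windows. Applying (5), and then (4) with $\phi^j=\theta^j/\kappa$, gives

$$3\epsilon T\le4\kappa\alpha T+\epsilon T+L\sum_I\Delta_I.$$

Since $4\kappa\alpha=\epsilon$, the variation during the epoch is at least $\epsilon T/L$.

Distinct epochs occupy disjoint time intervals. The complete epochs thus contain at most $L\Delta_{[s,t]}/\epsilon$ mistakes in total. At most two further epochs contribute mistakes in $[s,t-1]$. ∎

### B. Auxiliary results and proof of Lemma 2

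We use the elementary inequality

$$e^{y-y^2}\le1+y\qquad(|y|\le1/2), \tag{6}$$

and the Golden–Thompson inequality $\operatorname{tr}e^{Y+E}\le\operatorname{tr}(e^Ye^E)$ for symmetric matrices.

**Lemma 3.** Let $q\ge1$ be an integer, $\lambda\ge5q^2$, $a\in\mathbb R$ and $|b|\le1$. Then

$$\big((a+b)^2+\lambda-5q\big)^q\le(a^2+\lambda)^q+2q\,ab\,(a^2+\lambda)^{q-1}.$$

*Proof.* Put $S=a^2+\lambda$ and $y=2qab/S$. Then $|y|\le q/\sqrt\lambda\le1/2$ and $y^2\le4q^2/S$. Consequently,

$$0\le(a+b)^2+\lambda-5q\le S+2ab-4q\le S\left(1+\frac{y-y^2}q\right)\le Se^{(y-y^2)/q}.$$

Raise this to the power $q$ and apply (6). ∎

**Proof of Lemma 2(a).** The bounds on $L$ and $T$ follow from their definitions. It remains to prove (4). Write $Z_i=Z_i(g_i)$. Fix $\phi^1,\dots,\phi^k$ of operator norm at most one, and define

$$\Psi_j=(e_0+\phi^j)^{\otimes q},\qquad X^\star=2q\,\alpha^{1-2q}\sum_{j=1}^k\Psi_j\Psi_j^\top.$$

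*Step 1: size bounds.* We have $\|g_i\|_F\le1$, $\|G\|_F\le L$ and $G\perp e_0$. Since $L\ge10q$, we also have $5q^2\le\lambda_l\le L^2$. Each tensor factor of $Z_i$ therefore has operator norm at most one, so $\|Z_i\|\le1$.

Fix $j$, and put $a=\langle G,\phi^j\rangle$ and $b=\langle g_i,\phi^j\rangle$. Duality of the nuclear and operator norms gives $|a|\le L$ and $|b|\le1$. Direct computation gives

$$Z_i\Psi_j=\frac{ag_i+bG}{2L}\otimes\left(\frac{aG+\lambda_le_0}{L^2}\right)^{\otimes(q-1)},$$

so $\|Z_i\Psi_j\|^2\le2^{q-1}$. The matrix $\phi^j$ has rank at most $n$, so $\|\Psi_j\|^2\le(1+n)^q\le(2n)^q$. It follows that

$$\langle X^\star,Z_i^2\rangle\le R,\qquad \operatorname{tr}X^\star\le U. \tag{7}$$

*Step 2: $X^\star$ competes with every comparator on every window.* In the same notation,

$$\Psi_j^\top Z_i\Psi_j=L^{1-2q}\,ab\,(a^2+\lambda_l)^{q-1}.$$

Within a window, $a$ starts at zero and increases by $b$ in each round, while $\lambda_{l+1}=\lambda_l-5q$. Lemma 3 therefore telescopes to

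$$2qL^{2q-1}\sum_{i\in I}\Psi_j^\top Z_i\Psi_j\ge\langle G_I,\phi^j\rangle^{2q}-(10qL)^q.$$

Sum over $j$ and multiply by $(\alpha L)^{1-2q}$:

$$\sum_{i\in I}\langle X^\star,Z_i\rangle\ge\alpha L\left[\sum_{j=1}^k\left(\frac{\langle G_I,\phi^j\rangle}{\alpha L}\right)^{2q}-k\left(\frac{10q}{\alpha^2L}\right)^q\right].$$

The subtracted term is at most one by the choice of $L$. Every term of the sum is nonnegative, and $y^{2q}\ge y-1$ for all real $y$. Hence

$$\sum_{i\in I}\langle X^\star,Z_i\rangle\ge\max_j\langle G_I,\phi^j\rangle-2\alpha L. \tag{8}$$

*Step 3: the learner competes with $X^\star$.* Let

$$S=\sum_{i=1}^T\langle g_i,\vartheta_i\rangle=\sum_{i=1}^T\langle X_i,Z_i\rangle.$$

Since $\eta\le1/2$ and $\|Z_i\|\le1$, inequality (6) gives $\exp(\eta Z_i-\eta^2Z_i^2)\preceq I+\eta Z_i$. Golden–Thompson then yields

$$\operatorname{tr}X_{i+1}\le\operatorname{tr}X_i+\eta\langle X_i,Z_i\rangle.$$

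Since $\operatorname{tr}X_1=1$, the final value of $Y$ satisfies $D^{-q}\operatorname{tr}e^Y\le1+\eta S$.

We claim that

$$\langle X^\star,Y\rangle\le D^{-q}\operatorname{tr}e^Y+U\log(UD^q)-U.$$

Let $y$ be the largest eigenvalue of $Y$. If $y<0$, the left side is nonpositive and the right side is positive. If $y\ge0$, the left side is at most $Uy$ by (7). The claim then follows because the maximum of $Uy-D^{-q}e^y$ over $y\in\mathbb R$ is $U\log(UD^q)-U$.

Since $U\ge1$, we obtain $\langle X^\star,Y\rangle\le\eta S+U\log(UD^q)$. Expanding $Y$, and using (7) and the choices of $\eta$ and $T$, gives

$$\sum_{i=1}^T\langle X^\star,Z_i\rangle\le S+\eta RT+\frac{U\log(UD^q)}\eta\le S+2\alpha T. \tag{9}$$

Summing (8) over the windows and applying (9) proves (4). ∎

**Proof of Lemma 2(b).** We use two standard regret bounds.

- Exponential weights with rate $\alpha$, run on $J$ experts with gains in $[-1,1]$, has regret at most $(\log J)/\alpha+\alpha T/2$ [10].
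- Projected gradient ascent from zero, with step $\alpha$ and gradients of Frobenius norm at most one, has regret at most $\|\phi\|_F^2/(2\alpha)+\alpha T'/2$ against any feasible $\phi$ over $T'$ rounds [21].

Let $L=\lceil(\log k)/\alpha^2\rceil$, and let $T$ be the least multiple of $L$ that is at least $kn/\alpha^2$.

Create one expert for each labeling of the $T/L$ windows by elements of $[k]$. An expert keeps $k$ copies of projected gradient ascent on the unit operator-norm ball. In each window it uses and updates only the copy named by that window's label. The learner proposes the exponentially weighted average of the experts.

Consider the expert that labels each window $I$ by a maximizer of $\langle G_I,\phi^j\rangle$. Its $j$th copy competes with $\phi^j$, and $\|\phi^j\|_F^2\le n$. The left side of (4) is therefore at most

$$\frac{kn}{2\alpha}+\frac{\alpha T}2+\frac{T\log k}{L\alpha}+\frac{\alpha T}2\le\frac52\alpha T.\qquad∎$$

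### C. Proof of Theorem 1

Let $V_t=(x_t^\top P(\hat\theta_t)x_t)^{1/2}$. By (2),

$$\|x_t\|\le\|z_t\|\le V_t\le\sqrt p\,\|x_t\|.$$

Put $\Gamma=2\kappa\sqrt p$. As in [3], we separate times according to the relative size of the disturbance.

*A quiet time without a mistake.* Here $\hat\theta_{t+1}=\hat\theta_t$ and $\|r_t\|\le8\epsilon\|z_t\|$. The latter also holds when $z_t=0$, since then $d_t=w_t=0$. By (2),

$$V_{t+1}\le\sqrt{V_t^2-\|z_t\|^2}+8\epsilon\sqrt p\,\|z_t\|\le\left(\sqrt{1-\frac1p}+\frac1{4p}\right)V_t\le\rho V_t. \tag{10}$$

*A quiet time with a mistake.* Since $\rho\ge3/4$,

$$V_{t+1}\le\sqrt p\,(\kappa+2\epsilon)\|z_t\|\le\rho\Gamma V_t. \tag{11}$$

*A time that is not quiet.* Here $\|z_t\|<\|w_t\|/\epsilon$, so

$$V_{t+1}\le\sqrt p\,\big((\kappa+\epsilon)\|z_t\|+\|w_t\|\big)\le\frac\Gamma\epsilon\|w_t\|.$$

Now fix $t$. Let $s-1$ be the last time before $t$ that is not quiet, and let $s=0$ if there is none. In both cases $V_s\le(\Gamma/\epsilon)\|w_{s-1}\|$. Inequalities (10) and (11), together with Lemma 1, give

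$$\|x_t\|\le\frac\Gamma\epsilon\,\rho^{t-s}\,\Gamma^{\,2T+L\Delta_{[s,t]}/\epsilon}\,\|w_{s-1}\|.$$

Thus (3) holds with

$$M=(2T+1)\log\Gamma+\log(1/\epsilon),\qquad \beta=\frac{L\log\Gamma}\epsilon.$$

Both parts of the theorem follow from Lemma 2. ∎

### D. Proof of Theorem 2

Given indices $i_t\in[N]$ and signs $\sigma_t\in\{\pm1\}$, define the following *test run* of a controller. Start from $x_0=(e_{i_0},0)$, where $e_i$ is the $i$th standard basis vector of $\mathbb R^N$. Let $\mu_t$ be the integer power of two in $(2^{-8}\|x_t\|,\,2^{-7}\|x_t\|]$, and set

$$\xi_{t+1}=\mu_te_{i_{t+1}},\qquad y_{t+1}=\Lambda(\sigma_t\xi_t+u_t). \tag{12}$$

For any vectors $h_t\in[-1,1]^N$ with

$$h_t(i_t)=\sigma_t, \tag{13}$$

this run is a trajectory of (1) with $\theta_t=\theta(h_t)$, $w_t=0$ and $d_t=(\mu_te_{i_{t+1}},0)$. Assumption 2 holds because $2^{-7}\le\epsilon=2^{-13/2}$. If the sequence $\theta(h_t)$ takes at most $k$ values, Assumption 3 holds as well, and (3) implies

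$$\|x_t\|\le\exp\big(M+\beta\Delta_{[0,t]}\big). \tag{14}$$

**Lemma 4.** Suppose that the signs are independent and uniform, and independent of the indices and of the controller's randomness. For every even $H$, the test run satisfies $\|x_H\|\ge e^H$ with probability at least $1-e^{-H/36}$.

*Proof.* We always have $\|\xi_{t+1}\|\ge2^{-8}\|x_t\|$, and hence $\|x_{t+2}\|\ge2^{-16}\|x_t\|$.

Call an even time $t$ *expanding* if $\sigma_{t+1}\langle\xi_{t+1},u_{t+1}\rangle\ge0$. At such a time,

$$\|x_{t+2}\|\ge\|y_{t+2}\|\ge\Lambda\|\xi_{t+1}\|\ge2^{41}\|x_t\|.$$

Neither $\xi_{t+1}$ nor $u_{t+1}$ depends on $\sigma_{t+1}$. Each even time is therefore expanding with conditional probability at least $1/2$.

By the Azuma–Hoeffding inequality, at least one third of the $H/2$ even times before $H$ are expanding, except with probability $e^{-H/36}$. On this event,

$$\log_2\|x_H\|\ge\frac H2\left(\frac{41}3-\frac{32}3\right)=\frac{3H}2.$$

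The claim follows because $2^{3/2}>e$. ∎

*Part (a).* Take $i_t=1+(t\bmod\tau)$. Use the modes $\theta(h)$ with $h\in\{\pm1\}^\tau\times\{0\}^{N-\tau}$, of which there are at most $k$. Any sign sequence satisfies (13) with a mode that is constant on each consecutive block of $\tau$ steps. Hence $\Delta_{[0,H]}\le\kappa H/\tau$.

With random signs, Lemma 4 and the Borel–Cantelli lemma show that, almost surely, $\|x_H\|\ge e^H$ for all large even $H$. By Fubini's theorem, some fixed sign sequence has the same property. Comparing with (14) and letting $H\to\infty$ gives $\beta\kappa/\tau\ge1$.

*Part (b).* Take $H=kN$ and $i_t=1+(t\bmod N)$. The signs in each of the $k$ blocks of length $N$ define one mode. Hold the last mode fixed afterwards, so that $\Delta_{[0,H]}\le\kappa k$.

Since $H\ge16$, Lemma 4 and averaging give fixed signs for which $\|x_H\|\ge e^H$ with probability greater than $1/3$. Inequality (14) holds with probability at least $2/3$, so the two events intersect. Therefore $kN\le M+\beta\kappa k$. ∎

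### E. Proof of Theorem 3

We use the following construction from [22]. If $\tau+1$ is a power of two and $\tau\ge2q+1$, there is a $(2q+1)$-wise uniform distribution on $\{\pm1\}^\tau$ whose support $\mathcal C$ has at most $2(\tau+1)^q$ elements.

Let $\tau+1$ be the largest power of two with $4(\tau+1)^q\le k$. Then $\tau+1>\frac12(k/4)^{1/q}$. The assumption on $k$ gives $\tau\ge2q+1$, and we also have

$$2|\mathcal C|\le k,\qquad \tau\ge k^{1/q}/16.$$

Suppose that a controller as in the theorem exists. Then $\beta\le\tau/(4\kappa)$. Choose $\gamma'$ with $\max\{1,\gamma\}<\gamma'<q+1$. We contradict Hypothesis 1 for $\mathcal C$, with $\ell=2q+1$ and $\delta=1/\tau$.

*The algorithm.* Take an instance with $J=2\lceil v^{\gamma'}\rceil$ constraints. Set $N=\tau v$ and $H=\tau J$, and identify $[N]$ with $[\tau]\times[v]$.

Each constraint, with indices $j_l$ and signs $\sigma_l$, supplies $\tau$ consecutive steps of a test run. Its $l$th step has index $(l,j_l)$ and sign $\sigma_l$. The final index $i_H$ is arbitrary. Simulate the controller with (12). Reject as soon as $\|x_t\|>2^H$, and accept if this has not happened by time $H$.

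Until the simulation stops, $2^{-8t}\le\|x_t\|\le2^H$. Each input is therefore computed in polynomial time and has polynomial length. By (12), the states also have polynomial length. The whole algorithm runs in time polynomial in $v$.

*Random instances.* The signs are independent and uniform, and independent of the indices. By Lemma 4, the algorithm rejects with probability at least $1-e^{-H/36}$.

*Nearly satisfiable instances.* Suppose that an assignment $\chi$ violates at most $J/\tau$ constraints. For $c\in\mathcal C$, define

$$h^c(l,j)=c_l\chi_j.$$

Take as modes the matrices $\theta(\pm h^c)$, of which there are at most $k$. We choose a mode sequence satisfying (13).

- During a satisfied constraint, use the single vector $h^c$ with $c_l=\sigma_l\chi_{j_l}$. Then $h^c(l,j_l)=\sigma_l$ at all $\tau$ steps.
- During a violated constraint, fix any $c\in\mathcal C$. At each step use whichever of $h^c$ and $-h^c$ has the required sign.

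Hold the last mode fixed afterwards. There are at most $J$ switches between constraints, and at most $\tau\cdot J/\tau=J$ switches inside violated constraints. Thus $\Delta_{[0,H]}\le2\kappa J$.

By (14), with probability at least $2/3$, every $t\le H$ satisfies

$$\|x_t\|\le\exp(M+2\kappa\beta J)\le\exp(M+H/2).$$

Since $M=O(v^\gamma)=o(H)$ and $\log2>1/2$, this is less than $2^H$ for large $v$. The algorithm therefore accepts with probability at least $2/3$, contradicting Hypothesis 1. ∎
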